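\documentclass[10pt,preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cab}{\mathcal{C}(a,b)}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hnorm}[1]{\lVert #1\rVert_{\mathcal{H}^\infty}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Metric-Entropy Optimality of Recurrent Neural
Networks for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Hutter, G\"ul, and B\"olcskei says that recurrent neural networks
(RNNs) with quantized weights describe linear time-invariant systems of
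exponentially decaying impulse response with the asymptotically smallest
possible number of bits. We give a one-page proof, with the original network
size and quantization step and with the sharp constant later identified by
Hutter, Allard, and B\"olcskei. The proof counts a single finite set of filters.
Optimality follows from the pigeonhole principle, so that the Zames--Owen
formula for the metric entropy is no longer an ingredient and becomes a
consequence.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A recurrent neural network (RNN) with quantized weights is a finite description
of a dynamical system. One can therefore ask whether such descriptions are as
short as those produced by any other method of the same accuracy. Hutter, G\"ul,
and B\"olcskei \cite{HGB} answered this question for linear time-invariant (LTI)
systems whose impulse response is bounded by $ae^{-bt}$. Their main result
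\cite[Theorem~4.1]{HGB}, in the sharpened form stated in
\cite[Remark~2.5]{HAB}, is that every such system lies within distance
$\epsilon$ of a quantized RNN specified by
\begin{equation}\label{eq:rate}
  (1+o(1))\,\frac{\log_2(e)}{2b}\left(\log\frac{a}{\epsilon}\right)^2
\end{equation}
bits. This is optimal because the metric entropy of the class, studied by Zames
and Owen \cite{Zames,ZO}, is also given by \eqref{eq:rate}.

The purpose of this paper is to give a simpler proof of both the bit count and
its optimality. The existing argument evaluates two quantities separately and
finds that they agree. The code length is obtained in \cite{HGB} by allotting
bits to each weight and expanding the total in $\epsilon$, with five auxiliary
constants. The matching lower bound is quoted there from \cite{ZO}. Hutter,
Allard, and B\"olcskei \cite{HAB} corrected its constant and gave a
self-contained proof, which constructs and counts a second family of filters and
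shows it to be a packing through the identification of the
$\mathcal{H}^\infty$-norm with an operator norm.

We work with one set $\Q$, consisting of the systems in the class that have $M$
taps, all of them multiples of $\delta=\epsilon/(2M)$. Two observations then
suffice.
\begin{enumerate}[label=(\alph*)]
\item If time is measured backwards from the cutoff $M$ and amplitude in units
of $\delta$, then $a$ and $\epsilon$ drop out. The $j$-th tap from the end takes
$Me^{bj}$ values, up to a constant factor, so the leading term of $\log|\Q|$ is
$b(1+\dots+M)$.
\item A ball of radius $\epsilon$ contains at most $(4M+1)^M$ elements of $\Q$.
Hence no covering is smaller than $\Q$ by more than this factor, whatever the
value of the metric entropy may be.
\end{enumerate}
Observation (a) replaces the bit allocation and its expansion. Observation (b)
removes the second family, its count, and the operator norm identity. It also
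bounds the excess of the code length over the metric entropy for each fixed
$\epsilon$.

The individual tools are not new. We keep the approximating filter, its error
estimate, and the shift-register network of \cite{HGB}, and reprove what we need
about them. Rounding Taylor coefficients to estimate the entropy of analytic
functions goes back to Kolmogorov, Tikhomirov, and Vitushkin \cite{KT,Vit}, and
a covering is counted as a product over taps in \cite[Lemma~3.3]{HAB}.
Describing an object by its position in a list is enumerative coding
\cite{Cover}, and (b) is an instance of the sphere-covering bound of coding
theory \cite{CHLL}. Allard and B\"olcskei \cite{AB} also measure decay relative
to the cutoff, in their general theory of ellipsoids. That theory, which rests on
truncation lemmas and volume estimates, offers another route to the entropy
asymptotics through \cite[Corollary~6]{AB}. Nonlinear systems are treated in
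\cite{PHB}.

\paragraph{Outline of the paper}
The rest of this section recalls the definition of RNNs.
Section~\ref{sec:fir} realizes finite impulse response (FIR) filters, and
Section~\ref{sec:entropy} defines the system class and its metric entropy. The
main theorem is stated and proved in Section~\ref{sec:main}.
Appendix~\ref{app:ltv}, on which nothing else depends, gives a short proof of the
realization result of \cite{HGB} for time-varying systems.

\paragraph{Notation}
Inputs and impulse responses are real sequences that vanish for $t<0$, and
$(k*x)[t]=\sum_{\tau\ge0}k[\tau]x[t-\tau]$. We write $\mathbb{I}_N$ for the
identity matrix and $0_N$ for the zero vector in dimension $N$, and $|\Q|$ for
the cardinality of $\Q$. The logarithm $\log$ is natural and
$\gamma:=\log_2(e)$. Asymptotic statements about $\epsilon$ refer to
$\epsilon\to0$ with $a$ and $b$ fixed, and $f\sim g$ means $f/g\to1$.

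\subsection{Recurrent Neural Networks}

We use the model of \cite[Definitions~1.1 and~4.1]{HGB}.

\begin{definition}[Quantized RNN]\label{def:rnn}
Let $\sigma(w)=\max\{w,0\}$ act entrywise. An RNN of hidden state dimension
$m\ge0$ is given by a map $\Phi(v)=A_2\,\sigma(A_1v+b_1)+b_2$ from $\R^{m+1}$ to
itself. It takes the input $x$ to the output $y$ determined by
\[
  \begin{pmatrix}y[t]\\ h[t]\end{pmatrix}
  =\Phi\begin{pmatrix}x[t]\\ h[t-1]\end{pmatrix},
  \quad t\ge0,\qquad h[-1]=0_m .
\]
It is $\delta$-quantized if all entries of $A_1,A_2,b_1,b_2$ belong to
$\delta\Z\cup\{-1,1\}$.
\end{definition}

\section{Realization of FIR Filters}\label{sec:fir}

The following network is the one in \cite[Lemma~2.1]{HGB}, written in terms of a
single matrix.

\begin{lemma}[FIR filters are RNNs]\label{lem:fir}
Let $M\ge1$, and let $q[t]\in\delta\Z$ for $t<M$ and $q[t]=0$ for $t\ge M$. Then
$x\mapsto q*x$ is realized by a $\delta$-quantized RNN $\mathcal{R}_q$ of hidden
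state dimension $M-1$.
\end{lemma}

\begin{proof}
Take zero biases and
\[
  A_1=\begin{pmatrix}\mathbb{I}_M\\-\mathbb{I}_M\end{pmatrix},\quad
  A_2=\begin{pmatrix}W&-W\end{pmatrix},\quad
  W=\begin{pmatrix}q[0]\ \cdots\ q[M-2]&q[M-1]\\
                   \mathbb{I}_{M-1}&0_{M-1}\end{pmatrix}.
\]
All entries lie in $\delta\Z\cup\{-1,1\}$, and
$\Phi(v)=W(\sigma(v)-\sigma(-v))=Wv$. Suppose that
$h[t-1]=(x[t-1],\dots,x[t-M+1])^T$, as is the case for $t=0$. Multiplication by
$W$ then gives $y[t]=(q*x)[t]$ and $h[t]=(x[t],\dots,x[t-M+2])^T$, and the claim
follows by induction.
\end{proof}

\section{LTI Systems and Their Metric Entropy}\label{sec:entropy}

We identify the LTI system $x\mapsto k*x$ with its impulse response $k$, call
the values $k[t]$ its taps, and write $K(z)=\sum_{t\ge0}k[t]z^t$ for its transfer
function. For $a,b>0$, the class and the metric of interest are
\begin{align*}
  \Cab&:=\{k : |k[t]|\le ae^{-bt}\text{ for all }t\ge0\},\\
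  \rho(k,k')&:=\hnorm{K-K'}=\sup_{|z|<1}|K(z)-K'(z)| .
\end{align*}
All we need to know about $\rho$ is that
\begin{equation}\label{eq:norms}
  \sup_{t\ge0}|k[t]-k'[t]|\;\le\;\rho(k,k')\;\le\;\sum_{t\ge0}|k[t]-k'[t]| .
\end{equation}
The upper bound is the triangle inequality. The lower bound is Cauchy's estimate
\cite[Theorem~10.26]{Rudin}: the Taylor coefficients at $0$ of a function
holomorphic in the unit disk are bounded by the supremum of its modulus.

\begin{definition}[Metric entropy]
An $\epsilon$-covering of a set $\mathcal{S}$ of systems is a subset of
$\mathcal{S}$ such that the closed $\rho$-balls of radius $\epsilon$ around its
elements cover $\mathcal{S}$. The metric entropy
$\Ent(\epsilon;\mathcal{S},\rho)$ is the base-$2$ logarithm of the least
cardinality of an $\epsilon$-covering.
\end{definition}

\section{Optimal Covering Through a Single Count}\label{sec:main}

Parts (i) and (ii) of the next theorem are \cite[Theorem~4.1]{HGB} with the sharp
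constant. Part (iii) is the optimality assertion.

\begin{theorem}[Quantized RNNs attain the metric entropy]\label{thm:main}
Let $a,b>0$ and $0<\epsilon<2a/(1-e^{-b})$. Set
\[
  \lambda:=\log\frac{a}{\epsilon},\qquad
  M:=\left\lceil\frac{\lambda}{b}+\frac1b\log\frac{2}{1-e^{-b}}\right\rceil,
  \qquad \delta:=\frac{\epsilon}{2M},
\]
and
\[
  \Q:=\{q\in\Cab : q[t]\in\delta\Z\text{ for }t<M,\ q[t]=0\text{ for }t\ge M\}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every $k\in\Cab$ there is an FIR filter $q\in\Q$ with
$\rho(k,q)\le\epsilon$. It is realized by the $\delta$-quantized RNN
$\mathcal{R}_q$ of hidden state dimension $M-1$.
\item The networks $\mathcal{R}_q$, $q\in\Q$, have a uniquely decodable code,
depending only on $a,b,\epsilon$, whose length in bits is
\[
  B=\frac{\gamma}{2b}\,\lambda^2+\bigO(\lambda\log\lambda).
\]
\item With $\Ent:=\Ent(\epsilon;\Cab,\rho)$, we have
\[
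  \Ent\le B\le\Ent+M\log_2(4M+1)+1 .
\]
In particular, $B\sim\Ent$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c:=e^{-b}(1-e^{-b})$. Since $\epsilon=2M\delta$, the definition of $M$ says
that
\begin{equation}\label{eq:cutoff}
  c\,M\delta\;<\;ae^{-bM}\;\le\;(1-e^{-b})\,M\delta .
\end{equation}

(i) Round $k[0],\dots,k[M-1]$ towards zero to multiples of $\delta$ and set all
other taps to zero. The result $q$ lies in $\Q$, and \eqref{eq:norms} and
\eqref{eq:cutoff} give
\[
  \rho(k,q)\le M\delta+\frac{ae^{-bM}}{1-e^{-b}}\le2M\delta=\epsilon .
\]
Lemma~\ref{lem:fir} provides $\mathcal{R}_q$.

(ii) The network $\mathcal{R}_q$ is determined by $q$, so we encode it by the
position of $q$ in the lexicographic order of $\Q$, using
$B:=\lceil\log_2|\Q|\rceil$ bits. The taps of $q\in\Q$ can be chosen
independently. For $1\le j\le M$, the tap $q[M-j]$ has $2\lfloor r_j\rfloor+1$
possible values, where $r_j:=ae^{-bM}e^{bj}/\delta$. This number lies between
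$r_j$ and $2r_j+1$, and hence, by \eqref{eq:cutoff}, between $cMe^{bj}$ and
$3Me^{bj}$. Multiplying over $j$ yields
\[
  (cM)^M e^{bM(M+1)/2}\;\le\;|\Q|\;\le\;(3M)^M e^{bM(M+1)/2}.
\]
Thus $B=\gamma bM^2/2+\bigO(M\log M)$, which is the claim because
$M=\lambda/b+\bigO(1)$.

(iii) By (i), $\Q$ is an $\epsilon$-covering, so $\Ent\le B$. Conversely, let
$q\in\Q$ lie in the ball of radius $\epsilon$ around a given system $g$. By
\eqref{eq:norms}, each $q[t]$ is a multiple of $\delta$ within distance
$2M\delta$ of $g[t]$, which leaves at most $4M+1$ values. The ball therefore
contains at most $(4M+1)^M$ elements of $\Q$. Since $2^{\Ent}$ such balls cover
$\Cab\supseteq\Q$, we get $|\Q|\le2^{\Ent}(4M+1)^M$, and the upper bound on $B$
follows. Finally, $M\log_2(4M+1)+1=\bigO(\lambda\log\lambda)=o(B)$.
\end{proof}

\begin{remark}[Relation to the original statement]
The parameters $M$ and $\delta$ are exactly those of \cite{HGB}, and there too
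the code is designed for given $a$, $b$, and $\epsilon$. The bound printed in
\cite{HGB} is $\lambda^2/b+o(\lambda^2)$, which follows from (ii) as
$\gamma/2<1$. Our condition on $\epsilon$ is equivalent to $M\ge1$, without which
the hidden state dimension $M-1$ has no meaning. For larger $\epsilon$, the zero
network has error at most $a/(1-e^{-b})\le\epsilon/2$ and no bits are needed.
\end{remark}

\begin{remark}[The entropy formula]
Parts (ii) and (iii) give
$\Ent=\frac{\gamma}{2b}\lambda^2+\bigO(\lambda\log\lambda)$. This is the
corrected Zames--Owen formula, including the remainder term of
\cite[Corollary~3.4]{HAB}.
\end{remark}

\begin{remark}[Difference equations]
The proof of (iii) applies word for word to every set $\mathcal{S}$ with
$\Q\subseteq\mathcal{S}\subseteq\Cab$. As polynomials are rational functions, we
may take for $\mathcal{S}$ the systems in $\Cab$ with rational transfer function.
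The same code is therefore optimal for the systems in $\Cab$ that are given by
linear difference equations with constant coefficients, which is the application
considered in \cite[Section~5]{HGB}.
\end{remark}

\section{Conclusion}

The optimality of quantized RNNs on $\Cab$ can be seen without computing the
metric entropy first. The networks form an $\epsilon$-covering, and a ball of
radius $\epsilon$ holds only $e^{\bigO(M\log M)}$ of them, out of a total of
$e^{bM^2/2+\bigO(M\log M)}$. Like the theorem it proves, the argument concerns
description length and says nothing about algorithms for training the networks.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Realization of Time-Varying Systems}\label{app:ltv}

The other principal result of \cite{HGB} is its Lemma~2.3, obtained there by
combining networks for time shifts and for frequency shifts. Frequency shifts
need not be realized at all, since the system merely switches periodically
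between $F$ filters. We keep the hidden state used in \cite{HGB}. As in that
paper, the weights may depend on a bound for the input, and those producing the
output may be complex.

\begin{lemma}[Superpositions of time-frequency shifts are RNNs]
Let $D,F\ge1$ be integers, $C>0$, and $S(\tau,f)\in\mathbb{C}$. There is an RNN
of hidden state dimension $D+F-2$, with $\bigO(DF)$ nonzero weights, whose output
for every input with $\sup_t|x[t]|\le C$ is
\[
  y[t]=\sum_{\tau=0}^{D-1}\sum_{f=0}^{F-1}
       S(\tau,f)\,x[t-\tau]\,e^{2\pi ift/F},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
For $0\le s<F$, put $k_s[\tau]:=\sum_fS(\tau,f)e^{2\pi ifs/F}$, and let $u_s[t]$
be $1$ if $t\equiv s\pmod F$ and $0$ otherwise. The required output is
$\sum_{s,\tau}k_s[\tau]\,u_s[t]\,x[t-\tau]$. Use the hidden state
\[
  h[t-1]=(x[t-1],\dots,x[t-D+1],\,u_1[t],\dots,u_{F-1}[t])^T,
\]
which vanishes for $t=0$. We have $u_0[t]=1-\sum_{s\ge1}u_s[t]$ and
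$u_s[t+1]=u_{s-1}[t]$ for $s\ge1$. Hence all $u_s[t]$, all $x[t-\tau]$ with
$0\le\tau<D$, and all entries of $h[t]$ are fixed affine functions of
$(x[t],h[t-1])$. Two neurons produce each entry of $h[t]$ through
$w=\sigma(w)-\sigma(-w)$, and two neurons produce each product $u_s[t]x[t-\tau]$
through
\[
  uw=\sigma\bigl(w-C(1-u)\bigr)-\sigma\bigl(-w-C(1-u)\bigr),
  \qquad u\in\{0,1\},\ |w|\le C .
\]
The output row of $A_2$ sums these products with coefficients $k_s[\tau]$. There
are $\bigO(DF)$ neurons, each with at most one nonzero outgoing weight. Counting
biases, each has at most three nonzero incoming weights, except for the at most
$2D+2$ neurons involving $u_0$, which have at most $F$.
\end{proof}

\end{document}
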